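# Distributed Charging Control of Electric Vehicles with Logarithmic Regret for Fleets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Gupta and Topcu showed that electric vehicle (EV) customers who see only the total load of past days can fill load valleys with static regret $O(\sqrt K)$ over $K$ days. Their tracking regret is $O(\sqrt K(1+P^*))$, where $P^*$ is the path length of the daily optima. Gradient descent is known to do better on a fixed fleet, but we show that its regret can grow linearly with the number of customers. We give a single algorithm, using the same information, with static regret $O(\log K)$ and tracking regret $O(\log K+P^*)$. Against every sequence of profiles with path length $P$, its regret is $O(\log K+K^{1/3}(P\log K)^{2/3})$. The constants depend only on the number of time slots and a bound on the load. The static rate is optimal, and the other two are optimal up to logarithms, even for a central scheduler that knows all constraints. The general algorithm is computationally expensive. When customers have charging windows with constant rate limits, a polynomial-time algorithm attains the static rate.

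**Index Terms.** Charging control, dynamic regret, electric vehicles, one-way communication, online learning, polymatroids.

## I. Introduction

Demand response lets a distribution company flatten its load by moving flexible consumption to quiet hours. Overnight EV charging is well suited to this, but each vehicle has private limits on when and how fast it can charge. Protocols such as [2] reach a valley-filling profile through many rounds of negotiation per day.

Ma, Gupta and Topcu [1] removed the negotiation. In their model the company publishes the total load at the end of each day, and the customers send no messages. They prove static regret $O(\sqrt K)$ [1, Props. III.1–III.2] and tracking regret $O(\sqrt K(1+P^*))$ [1, Thm. IV.1].

A central scheduler does much better, because the cost is strongly convex in the aggregate profile. It has static regret $O(\log K)$ [5] and regret $\tilde O(1+K^{1/3}P^{2/3})$ against moving comparators [6]–[9]. These methods need the aggregate feasible set, which no participant in the one-way model knows. This paper shows that the same rates can be reached without it.

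We make three contributions. First, we give a one-way algorithm with the three guarantees in the table below, all uniform over the number of customers and their constraints. Second, we prove the error bound behind this uniformity. It plays the role of Hoffman's bound, with a constant that is polynomial in the number $T$ of slots and independent of the fleet. Third, we show that projected gradient descent cannot have uniform logarithmic regret with any common step sizes.

In the table, $T$ and the load bound are fixed, and $C$ depends on the fleet.

| | Static | Tracking | Any comparator |
|---|---|---|---|
| Mirror descent [1] | $\sqrt K$ | $\sqrt K(1+P^*)$ | – |
| Gradient descent [3], [4] | $C\log K$ | $C(1+P^*)$ | – |
| Algorithm 1 | $\log K$ | $\log K+P^*$ | $\log K+K^{1/3}(P\log K)^{2/3}$ |
| Centralized lower bound | $\log K$ | $P^*$ | $K^{1/3}P^{2/3}$ |

The closest earlier results concern projected gradient descent, which splits across customers and so respects the one-way model. Garber's theorem [3, Thm. 1] gives static regret of order $(N/\mu)\log K$ for $N$ customers. Here $\mu$ is a Hoffman parameter of the fleet, which the step sizes must reflect and which can stay bounded as $N$ grows. Zhang et al. [4] obtain tracking regret linear in the path length of the solution sets, with a different step size and a constant governed by the condition number. We know of no earlier one-way algorithm with the rate $K^{1/3}P^{2/3}$. Logarithmic regret from aggregate measurements is obtained in [10] for a parametric response model, using linear regression. Work on U-calibration [11], [12] also serves unknown agents with one public signal, but it evaluates each agent separately. Here their actions are coupled through one cost.

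Our proofs use several known ideas. Choosing a decision so that a pool of tests cannot gain weight is defensive forecasting [13], [14]. The weight update is Prod [15], with many learning rates as in [16] and many starting times as in [17]. The correction of the price vector adapts the constraint reduction of [18], and the response is a perturbed best response [19]. The polymatroid structure of EV constraints and their sums is developed in [20]–[22]. One step of our error bound extends an argument of Kenneth and Krauthgamer [23] from cuts to rankings.

Section II states the model. Section III gives the algorithm and the static bounds. Section IV treats moving comparators, inelastic customers and charging windows. Section V contains worst-case examples, and Section VI concludes.

## II. Problem Formulation

We use the model of [1]. There are $N$ customers, $K$ days, and slots $\mathcal T=\{1,\dots,T\}$ with $T\ge2$. For $x\in\mathbb R^T$ and $A\subseteq\mathcal T$, write $x(A)=\sum_{t\in A}x(t)$. The norm $\|\cdot\|$ and the projection $\Pi$ are Euclidean.

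On day $k$, customer $i$ picks a profile $x_i^k$ in the nonempty set
$$\mathcal F_i=\{x\in\mathbb R^T:\ x_i^{\rm low}\le x\le x_i^{\rm up},\ x(\mathcal T)=S_i\}.$$
The aggregate profile $y^k=\sum_ix_i^k$ lies in $\mathcal Y=\mathcal F_1+\dots+\mathcal F_N$. The base loads $D^k\in\mathbb R^T$ are arbitrary, and the company's cost is $c^k(y)=\|D^k+y\|^2$.

After day $k$, the company publishes the total load $p^k=D^k+y^k$, which also serves as the price. A customer's choice may depend on her own set and on $p^1,\dots,p^{k-1}$. Nobody needs to observe $D^k$ and $y^k$ separately, or to know $N$.

Let $\rho_i=\|x_i^{\rm up}-x_i^{\rm low}\|_\infty$. The horizon $K$ is public, as in [1], and so is a number $B>0$ such that
$$\sum_i\rho_i\le B,\qquad \|D^k+y\|_\infty\le B\quad\text{for all }k\text{ and }y\in\mathcal Y.\tag{1}$$
For nonnegative loads, any upper bound on the peak base load plus the installed charging power will do.

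The regret against $u^1,\dots,u^K\in\mathcal Y$ and the path length of this sequence are
$$R(u^1,\dots,u^K)=\sum_{k=1}^K\big[c^k(y^k)-c^k(u^k)\big],\qquad P=\sum_{k=2}^K\|u^k-u^{k-1}\|.$$
The *static regret* $R_u$ is the maximum of $R$ over constant sequences. The *tracking regret* $R_u^{\rm tracking}$ is the value of $R$ at the daily optima $y^{k*}=\Pi_{\mathcal Y}(-D^k)$. Both agree with the definitions in [1].

We write $P^*$ for the path length of the $y^{k*}$. It is at most $\sum_{k\ge2}\|D^k-D^{k-1}\|$. It is also at most $\sqrt N$ times the path length of the stacked optimal profiles used in [1], where the gradient norm $2\sqrt N\|p^k\|$ carries the same factor.

Finally, customer $i$ has the cost $c_i^k(x)=\langle\tfrac12x+\sum_{j\ne i}x_j^k+D^k,x\rangle$ proposed in [1]. Her regret $R_i$ is measured against the best fixed point of $\mathcal F_i$. Expanding squares gives
$$\begin{aligned}c^k(y^k)-c^k(u)&=2\langle p^k,y^k-u\rangle-\|y^k-u\|^2,\\ c_i^k(x_i^k)-c_i^k(z)&=\langle p^k,x_i^k-z\rangle-\tfrac12\|x_i^k-z\|^2.\end{aligned}\tag{2}$$

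## III. Online Learning Framework

All customers respond to one score vector $h^k\in\mathbb R^T$, computed from past prices.

**Customer perspective:** For $a,b\in\mathbb R_+^T$, let
$$F(a,b)=\{x:\ -a\le x\le b,\ x(\mathcal T)=0\}.$$
If $z\in\mathcal F_i$, then $\mathcal F_i-z=F(z-x_i^{\rm low},x_i^{\rm up}-z)$. A *charging set* is a translate of a finite sum of sets $F(a,b)$. This class contains each $\mathcal F_i$ and all singletons, and it is closed under sums and nonnegative scaling.

A vector $w\in\mathbb R^T$ ranks the slots by decreasing $w(t)$, with ties broken by index. The *greedy point* $v_Z(w)$ of a charging set $Z$ is its lexicographically largest point in this ranking. For a single vehicle, it is obtained by starting from the minimum rates and filling the slots in order until the required energy is reached.

With $\xi=(1,2,\dots,T)/T$, define the *response* and its potential by
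$$X_Z(h)=\int_0^1v_Z(h+\tau\xi)\,d\tau,\qquad \Phi_Z(h)=\int_0^1\max_{x\in Z}\langle h+\tau\xi,x\rangle\,d\tau.$$
Each pair of slots changes order at most once as $\tau$ increases. Thus $X_Z(h)$ is a convex combination of at most $\binom T2+1$ greedy points. Customer $i$ plays $X_{\mathcal F_i}(h^k)\in\mathcal F_i$.

**Company perspective:** The score is chosen using a finite pool of *tests*. On day $k$, test $j$ has a weight $\pi_j^k$ and proposes a charging set $Z_j^k\subseteq[-1,1]^T$. A typical test describes a hypothetical vehicle or fleet, with a reference schedule at the origin. It gains weight when the response costs more than the reference schedule.

Put $M=T^2K$. There are three families.

1. *Vehicle tests.* For each day $k_0$ and each $a,b\in([0,1]\cap M^{-1}\mathbb Z)^T$, one test proposes $\{0\}$ before day $k_0$ and $F(a,b)$ from then on.
2. *Drift tests.* For each day $k_0$ and each $r\in([-1,1]\cap M^{-1}\mathbb Z)^T$, one test proposes $\{0\}$ before day $k_0$ and $\{r\}$ from then on.
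3. *Fleet tests.* Let $1\le n\le2^T$. There is one test for each list $(a_l,b_l)_{l\le n}$ whose entries are nonnegative multiples of $B/(nM^2)$ and which satisfies $\sum_l\|a_l+b_l\|_\infty\le B$. With $\hat{\mathcal Y}=\sum_lF(a_l,b_l)$, it proposes $(\hat{\mathcal Y}-\hat u^k)/(2B)$, where
$$\hat u^1=0,\qquad \hat u^{k+1}=\Pi_{\hat{\mathcal Y}}\big(X_{\hat{\mathcal Y}}(h^k)-p^k\big).$$

Initially, each of the first two families shares weight $1/3$ equally among its tests. The fleet tests with a given $n$ share weight $2^{-n}/3$ equally.

Let $\mathcal H=[0,T+1]^T$. For $h\in\mathcal H$, take the least $l\in\{0,\dots,T\}$ such that no entry of $h$ lies in $(l,l+1)$. It exists by the pigeonhole principle. Define $\chi(h)\in\{-1,1\}^T$ to equal $1$ exactly at the slots with $h(t)\ge l+1$.

**Algorithm 1.** Set $\eta=1/(4TB)$. On each day $k$:

1. Let $h^k$ be the least-norm minimizer of $\sum_j\pi_j^k\Phi_{Z_j^k}$ over $\mathcal H$.
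2. Each customer charges $x_i^k=X_{\mathcal F_i}(h^k)$.
3. After $p^k$ is published, set $g^k=p^k+B\chi(h^k)$ and
$$\pi_j^{k+1}=\pi_j^k\big(1+\eta\langle g^k,X_{Z_j^k}(h^k)\rangle\big).$$

Steps 1 and 3 are deterministic and use only public data. Every customer can therefore carry them out herself, so the information flow is that of [1]. Alternatively, the company can compute $h^k$ and broadcast it.

### A. Convergence Results

The proofs are in the appendices. Throughout, let
$$\Gamma=9T^8B^2\ln(2T^2K).$$

**Theorem III.1 (Static regret).** *For every $N$, all charging constraints and all base loads satisfying (1), Algorithm 1 guarantees*
$$R_u\le\Gamma,\qquad R_i\le36T^2B^2\ln(2T^2K)\quad\text{for every }i.$$

The main statement is the bound on $R_u$. A customer can already obtain logarithmic regret for her own strongly convex cost by [5]. The second bound shows that she keeps this rate when she follows Algorithm 1.

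### B. An Error Bound for the Response Function

The vehicle tests control each customer's payments in terms of her squared deviation from a reference schedule. By (2), the company's cost compensates only for the squared deviation of the aggregate. In general this can be much smaller, because individual deviations can cancel. The response $X$ limits such cancellation.

**Proposition III.2.** *For every fleet and every $u\in\mathcal Y$, there are points $z_i\in\mathcal F_i$ with $\sum_iz_i=u$ and numbers $q_i>0$ with $\sum_iq_i=1$ such that*
$$\sum_{i=1}^N\frac{\|X_{\mathcal F_i}(h)-z_i\|_1^2}{q_i}\le\frac{T^7}{12}\,\|X_{\mathcal Y}(h)-u\|^2\qquad\text{for all }h\in\mathbb R^T.$$

The analysis assigns customer $i$ a learning rate proportional to $1/q_i$. The $q_i$ depend on the whole fleet, so nobody can compute them. They do not depend on $h$, however, so the pool of tests already contains a suitable rate for each customer.

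## IV. Extensions

### A. Regret with Respect to Time-Varying Charging Profiles

Let $d$ be the least $n\ge1$ such that $\mathcal Y$ is a translate of some $\sum_{l=1}^nF(a_l,b_l)$ with $\sum_l\|a_l+b_l\|_\infty\le B$.

**Theorem IV.1.** *Under (1), Algorithm 1 has both of the following properties.*

*(a) For every sequence $u^1,\dots,u^K\in\mathcal Y$ with path length $P$,*
$$R(u^1,\dots,u^K)\le3\Gamma+4K^{1/3}(\Gamma P)^{2/3}.$$

*(b) We have $d\le\min\{N,2^T\}$, and*
$$R_u^{\rm tracking}\le2\sqrt T\,B\,P^*+81\,d\,T^2B^2\ln(2dT^2K).$$

The algorithm is not told $P$, $P^*$ or $d$. Its average tracking regret vanishes whenever $P^*=o(K)$, whereas the bound of [1, Thm. IV.1] requires path length $o(\sqrt K)$. The coefficient of $P^*$ is just the Lipschitz bound of the cost, with no condition number.

### B. Fleets with Inelastic Customers

Suppose that an unknown subset of customers ignores the algorithm and repeats fixed feasible profiles. Let $\mathcal Y'\subseteq\mathcal Y$ be the aggregate set with those profiles frozen, and put
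$$\Delta_K=\min_{y\in\mathcal Y'}\sum_kc^k(y)-\min_{y\in\mathcal Y}\sum_kc^k(y).$$

**Corollary IV.2.** *If the other customers follow Algorithm 1, then $R_u\le\Delta_K+\Gamma$. If the base load is constant, then $R_u\ge\Delta_K$ whatever the other customers do.*

In [1, Thm. IV.2], the corresponding bound is $O(\sqrt K)$ plus a linear term involving the diameters of the inelastic customers' sets. Here the linear term is the actual loss caused by the missing flexibility.

### C. Customers with Charging Windows

Say that customer $i$ has a *window* if $x_i^{\rm up}-x_i^{\rm low}=\rho_i\mathbf 1_{W}$ for some set $W$ of consecutive slots. Windows, rates and energy demands may differ between customers. The simulations in [1] use constraints of this form.

Let $H_1,\dots,H_m$ be the sets $\{x:0\le x\le\mathbf 1_W,\ x(\mathcal T)=l\}$, where $W$ ranges over sets of consecutive slots and $l$ over integers with $1\le l<|W|$. There are $m=(T^3-T)/6$ of them. Each customer with a window can write
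$$\mathcal F_i=o_i+\sum_j\alpha_{ij}H_j,\qquad o_i\in\mathbb R^T,\quad\alpha_{ij}\ge0,\quad\sum_j\alpha_{ij}\le\rho_i.\tag{3}$$
This is a form of the known permutahedral decomposition [20], [21], and we verify it in Appendix E. Define the polytope
$$\mathcal C=\Big\{(\alpha,u)\in\mathbb R^m_+\times\mathbb R^T:\ \sum_j\alpha_j\le B,\ u\in\sum_j\alpha_jH_j\Big\}.$$
The next algorithm applies the online Newton step [5] to a joint estimate of the fleet and its target profile. It acts as if the estimate were correct, in the manner of a self-tuning regulator [24].

**Algorithm 2.** Set $\omega^1=0\in\mathcal C$ and $Q_0=I/(TB^2)$. On each day $k$:

1. By a fixed rule, write $\omega^k=(\alpha^k,\sum_j\alpha_j^kz_j^k)$ with $z_j^k\in H_j$ for every $j$.
2. Each customer charges $x_i^k=o_i+\sum_j\alpha_{ij}z_j^k$.
3. After $p^k$ is published, set
$$\phi^k=\frac{(\langle p^k,z_1^k\rangle,\dots,\langle p^k,z_m^k\rangle,-p^k)}{TB^2},\qquad Q_k=Q_{k-1}+\phi^k(\phi^k)^\top.$$
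4. Let $\omega^{k+1}$ be the projection of $\omega^k+Q_k^{-1}\phi^k$ onto $\mathcal C$ in the norm $\|\omega\|_{Q_k}=(\omega^\top Q_k\omega)^{1/2}$.

Again, only step 2 uses private data. In the variables $\alpha_j$ and $\alpha_jz_j$, step 4 is a convex quadratic program with $O(T^4)$ variables and constraints. Its solution also supplies the decomposition for step 1.

**Theorem IV.3.** *Suppose that (1) holds and every customer has a window. Then Algorithm 2 guarantees*
$$R_u\le TB^2\big[2+(m+T)\ln(1+TK)\big]=O\big(T^4B^2\ln(TK)\big).$$
*Moreover $d\le m$, so the bound of Theorem IV.1(b) for Algorithm 1 is polynomial in $T$.*

## V. Worst-Case Examples

The examples are centered at zero for convenience. Adding constants makes all rates and loads nonnegative, leaves the regrets unchanged, and multiplies $B$ by at most a constant.

The first example shows that the dependence on the fleet in [3] cannot be removed by better tuning.

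**Proposition V.1.** *Let $T=B=4$, $n\ge3$ and $K\ge n^3$. There is a fleet of $n+1$ customers with windows and equal $\rho_i$ such that the following holds. For every sequence of step sizes $\eta_k\ge0$, some base loads satisfying (1) force the iteration*
$$x_i^1=0,\qquad x_i^{k+1}=\Pi_{\mathcal F_i}(x_i^k-\eta_kp^k)$$
*to have $R_u\ge n/4$.*

Taking $n=\lfloor K^{1/3}\rfloor$ gives regret $\Omega(K^{1/3})$, even if the step sizes are tuned to the fleet. On the same fleets, Algorithms 1 and 2 have regret $O(\log K)$.

The second example transfers the standard lower bounds for square loss [6], [25] to the charging model. We include a proof for completeness.

**Proposition V.2.** *Let $T=2$, $N=1$ and $\mathcal F_1=\{(z,-z):|z|\le B/2\}$. Consider any deterministic online scheduler that knows $\mathcal F_1$ and all past base loads. Each of the following holds for some base loads satisfying (1).*

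*(a) $R_u\ge(B^2/3)\ln K$.*

*(b) Given $0\le P\le KB$, we have $P^*\le P$ and $R_u^{\rm tracking}\ge BP/3$.*

*(c) Given $B/\sqrt K\le P\le KB$, the regret against some sequence of path length at most $P$ is at least $K^{1/3}(B^2P)^{2/3}/96$.*

## VI. Conclusion

For a fixed number of slots, publishing past total loads is enough to attain the regret rates of centralized charging, uniformly over all fleets. The static bound is tight up to a constant factor. The tracking bound is tight up to a constant factor and an additive $O(\log K)$. The bound for general comparators is tight up to a factor $(\log K)^{2/3}$.

We have not determined the optimal dependence on $T$, and our constants are large. For general constraints, the additive term in Theorem IV.1(b) can be exponential in $T$. Algorithm 1 uses $(TK)^{O(T2^T)}$ tests, or $(TK)^{O(T)}$ without the fleet tests, which only Theorem IV.1(b) needs. It remains open whether a polynomial-time algorithm has uniform logarithmic regret for general rate limits.

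## Appendix A: Properties of the Response and the Weights

Lexicographic maxima add under sums of sets. Hence $v_Z$, $X_Z$ and $\Phi_Z$ are additive in $Z$ and commute with nonnegative scaling. In particular, $y^k=X_{\mathcal Y}(h^k)$.

For $Z=F(a,b)$ and any initial segment $A$ of the ranking of $w$, filling the slots in order gives
$$v_Z(w)(A)=\min\{b(A),\,a(\mathcal T\setminus A)\}=\max_{x\in Z}x(A).\tag{4}$$
We use three facts about greedy points.

**(G1)** For every charging set $Z$, the point $v_Z(w)$ maximizes $x(A)$ for each initial segment $A$, and $x(\mathcal T)$ is constant on $Z$. Summation by parts shows that $v_Z(w)$ maximizes $\langle w,x\rangle$, uniquely if the entries of $w$ are distinct. Thus $Z$ is the convex hull of its greedy points. For fixed $h$, the entries of $h+\tau\xi$ are distinct for all but finitely many $\tau$. By dominated convergence, the convex function $\Phi_Z$ is therefore differentiable with gradient $X_Z$.

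**(G2)** If $w\ge w'$ and $w(t)=w'(t)$, then $v_Z(w)(t)\le v_Z(w')(t)$. Indeed, every slot ahead of $t$ under $w'$ is ahead of $t$ under $w$, so each summand has no more energy left when it reaches $t$.

**(G3)** By (4), changing each entry of $a$ and $b$ by at most $\epsilon$ changes each entry of $X_{F(a,b)}(h)$ by at most $2T\epsilon$.

**Lemma A.1.** *Let $Z$ be a charging set.*

*(a) For all $h\in\mathcal H$ and $z\in Z$, we have $\langle\chi(h),X_Z(h)-z\rangle\ge0$.*

*(b) If $h$ minimizes $\Phi_Z$ over $\mathcal H$, then $\langle\chi(h),X_Z(h)\rangle=-\|X_Z(h)\|_1$.*

*(c) Every $z\in Z$ equals $X_Z(h)$ for some $h\in\mathcal H$.*

*Proof.* (a) Let $A$ be the set where $\chi(h)=1$. Scores in $A$ exceed the other scores by at least $1$, while entries of $\tau\xi$ differ by less than $1$. So $A$ is an initial segment for every $\tau\in[0,1]$. Now use (G1) and $\langle\chi(h),x\rangle=2x(A)-x(\mathcal T)$.

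(b) By first-order optimality, $X_Z(h)(t)>0$ forces $h(t)=0$, and then $\chi(h)(t)=-1$. Likewise, $X_Z(h)(t)<0$ forces $h(t)=T+1$, and then $\chi(h)(t)=1$.

(c) Let $h$ minimize $\Phi_{Z-z}$ over $\mathcal H$. Parts (a) and (b) give $0\le-\|X_Z(h)-z\|_1$. ∎

Part (a) shows that, for all $u\in\mathcal Y$ and $z\in\mathcal F_i$,
$$\langle p^k,y^k-u\rangle\le\langle g^k,y^k-u\rangle,\qquad\langle p^k,x_i^k-z\rangle\le\langle g^k,x_i^k-z\rangle.\tag{5}$$

**Lemma A.2.** *Fix a test $j$ and a day $k_1\le K$. Suppose that $r^k\in[-1,1]^T$ and $\|r^k-X_{Z_j^k}(h^k)\|_\infty\le1/K$ for all $k\le k_1$. Then*
$$\sum_{k\le k_1}\big[\eta\langle g^k,r^k\rangle-\eta^2\langle g^k,r^k\rangle^2\big]\le1+\ln(1/\pi_j^1).$$

*Proof.* Since $\|g^k\|_\infty\le2B$, we have $|\eta\langle g^k,r\rangle|\le\|r\|_\infty/2$ for every $r$. In particular, all weights remain positive.

Let $\bar Z=\sum_l\pi_l^kZ_l^k$. The score $h^k$ minimizes $\Phi_{\bar Z}$. By Lemma A.1(b), the total weight changes on day $k$ by
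$$\eta\langle g^k,X_{\bar Z}(h^k)\rangle=\eta\big(\langle p^k,X_{\bar Z}(h^k)\rangle-B\|X_{\bar Z}(h^k)\|_1\big)\le0.$$
The initial total is at most $1$, so $\pi_j^{k_1+1}\le1$. Taking logarithms,
$$\sum_{k\le k_1}\ln\big(1+\eta\langle g^k,X_{Z_j^k}(h^k)\rangle\big)\le\ln(1/\pi_j^1).$$
On $[-\frac12,\frac12]$, the function $\ln(1+x)$ is $2$-Lipschitz and at least $x-x^2$. Replacing the response by $r^k$ changes each term by at most $1/K$, and the claim follows. ∎

There are at most $K(M+1)^{2T}$ tests in each of the first two families. For these tests,
$$1+\ln(1/\pi_j^1)\le1+\ln(3K)+2T\ln(M+1)\le\Lambda:=3T\ln(2T^2K).$$
Note that $\Gamma=3T^7B^2\Lambda$.

## Appendix B: Proof of Proposition III.2

By Lemma A.1(c), choose $h^*$ with $X_{\mathcal Y}(h^*)=u$, and set $z_i=X_{\mathcal F_i}(h^*)$. Write $v_i=v_{\mathcal F_i}$. For a given $h$, put
$$\delta_i^\tau=v_i(h+\tau\xi)-v_i(h^*+\tau\xi),\qquad\nu_i=\frac12\int_0^1\|\delta_i^\tau\|_1\,d\tau,\qquad\nu=\sum_i\nu_i.$$
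Let $\psi=X_{\mathcal Y}(h)-u=\sum_i\int_0^1\delta_i^\tau d\tau$. The entries of each $\delta_i^\tau$, and hence of $\psi$, sum to zero.

**Step 1: the aggregate controls the total deviation.** Label the slots $t_1,\dots,t_T$ so that $h-h^*$ is nonincreasing, and let $A_l=\{t_1,\dots,t_l\}$. We claim that $\delta_i^\tau(A_l)\ge0$.

Adding a constant to $h$ changes no ranking. So we may assume that $h-h^*$ is nonnegative on $A_l$ and nonpositive elsewhere. Move from $h^*+\tau\xi$ to $h+\tau\xi$ in two stages. First raise the scores in $A_l$. By (G2), no charge outside $A_l$ increases, so the total in $A_l$ does not decrease. Then lower the other scores. By (G2), no charge in $A_l$ decreases. This proves the claim.

It follows that the positive part of $\delta_i^\tau(t_l)$ is at most $\delta_i^\tau(A_l)$. Sum over $l$ and $i$, integrate, and apply Cauchy–Schwarz:
$$\nu\le\sum_{l=1}^{T-1}\psi(A_l)=\sum_{l=1}^T\Big(\frac{T+1}2-l\Big)\psi(t_l)\le\sqrt{T^3/12}\,\|\psi\|.\tag{6}$$

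**Step 2: each customer's share, for one reference ranking.** This step follows the pattern of [23, Claim 2.1]. Fix a ranking $\sigma$, let $v_i(\sigma)$ be the corresponding greedy point, and define
$$n_i(w)=\tfrac12\|v_i(w)-v_i(\sigma)\|_1.$$
This equals the sum of the positive parts of $v_i(w)-v_i(\sigma)$, and also the sum of the negative parts.

Write $\vee$ and $\wedge$ for the entrywise maximum and minimum. By (G2),
$$v_i(w\vee w')\le v_i(w)\vee v_i(w'),\qquad v_i(w\wedge w')\ge v_i(w)\wedge v_i(w').$$
Using positive parts for the first inequality and negative parts for the second, we obtain
$$n_i(w\vee w')\le n_i(w)+n_i(w'),\qquad n_i(w\wedge w')\le n_i(w)+n_i(w').\tag{7}$$

For $s\ne t$, let $\ell_i(s,t)$ be the minimum of $n_i$ over rankings that place $s$ ahead of $t$. It is zero if $\sigma$ does so. We claim that every $w$ with distinct entries satisfies
$$n_i(w)\le\sum_{(s,t):\,w(s)>w(t)}\ell_i(s,t).\tag{8}$$

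For each ordered pair, choose $w^{st}$ with $w^{st}(s)=w(s)$ and $w^{st}(t)\le w(t)$, as follows.

- If $w(s)>w(t)$, take a vector with distinct entries attaining $\ell_i(s,t)$, multiply it by a large positive number, and add a constant. Then $n_i(w^{st})=\ell_i(s,t)$.
- If $w(s)<w(t)$, take a vector with ranking $\sigma$, multiply it by a small positive number, and add a constant. Then $n_i(w^{st})=0$.

The vector $\bigwedge_{t\ne s}w^{st}$ is at most $w$ and agrees with $w$ at $s$. Hence $w=\bigvee_s\bigwedge_{t\ne s}w^{st}$, and (7) gives (8).

Let $\ell(s,t)=\sum_i\ell_i(s,t)$ and
$$\gamma_i(\sigma)=\sum_{(s,t):\,\ell(s,t)>0}\frac{\ell_i(s,t)}{\ell(s,t)}.$$
At most $E=\binom T2$ ordered pairs occur in this sum, so $\sum_i\gamma_i(\sigma)\le E$. Whenever $w(s)>w(t)$, the definition gives $\ell(s,t)\le\sum_jn_j(w)$. Thus (8) implies
$$n_i(w)\le\gamma_i(\sigma)\sum_jn_j(w).\tag{9}$$

**Step 3: choice of the weights.** Outside a finite set of $\tau\in[0,1]$, the ranking of $h^*+\tau\xi$ belongs to a set $\Sigma$ of at most $E+1$ rankings. Put
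$$\gamma_i=\frac1N+\sum_{\sigma\in\Sigma}\gamma_i(\sigma),\qquad\gamma=\sum_i\gamma_i\le1+E(E+1)\le\frac{T^4}4,\qquad q_i=\frac{\gamma_i}\gamma.$$
These numbers do not depend on $h$. Apply (9) with $w=h+\tau\xi$ and with $\sigma$ the ranking of $h^*+\tau\xi$. Integrating over $\tau$ gives $\nu_i\le\gamma_i\nu$. Since $\|X_{\mathcal F_i}(h)-z_i\|_1\le2\nu_i$, inequality (6) yields
$$\sum_i\frac{\|X_{\mathcal F_i}(h)-z_i\|_1^2}{q_i}\le4\gamma\sum_i\frac{\nu_i^2}{\gamma_i}\le4\gamma\nu^2\le\frac{T^7}{12}\|\psi\|^2.\qquad∎$$

## Appendix C: Proof of Theorem III.1

Fix an interval of days $J=\{k_0,\dots,k_1\}$ and a point $z_i\in\mathcal F_i$. Let $\psi_i^k=x_i^k-z_i$. We first show that, for every $\beta>0$,
$$\sum_{k\in J}\langle g^k,\psi_i^k\rangle\le\frac\Lambda\beta+4TB\rho_i\Lambda+4B^2\beta\sum_{k\in J}\|\psi_i^k\|_1^2.\tag{10}$$

This is trivial if $\rho_i=0$. Otherwise, suppose first that $\beta\le\eta/\rho_i$. Then $(\beta/\eta)(\mathcal F_i-z_i)=F(a,b)$ with $a,b\in[0,1]^T$. Round $a$ and $b$ to the grid and take the vehicle test starting on day $k_0$. By (G3), its response on $J$ is within $2T/M\le1/K$ of $r^k=(\beta/\eta)\psi_i^k$ in each entry. Set $r^k=0$ before $k_0$. Lemma A.2 and $|\langle g^k,\psi_i^k\rangle|\le2B\|\psi_i^k\|_1$ give (10) without its middle term. For larger $\beta$, use the inequality already proved at $\eta/\rho_i$, whose first term is $4TB\rho_i\Lambda$.

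For the customer bound, take $\beta=1/(8TB^2)$ and use $\|\psi_i^k\|_1^2\le T\|\psi_i^k\|^2$. By (2), (5) and $\rho_i\le B$,
$$R_i\le12TB^2\Lambda=36T^2B^2\ln(2T^2K).$$

For the company bound, fix $u\in\mathcal Y$ and take $z_i,q_i$ from Proposition III.2. Put $\kappa=T^7/12$. Apply (10) to customer $i$ with $\beta=1/(16B^2\kappa q_i)$ and sum over $i$:
$$\sum_{k\in J}\langle g^k,y^k-u\rangle\le(16\kappa+4T)B^2\Lambda+\frac14\sum_{k\in J}\|y^k-u\|^2.$$
Since $32\kappa+8T\le3T^7$ for $T\ge2$, we conclude that
$$\sum_{k\in J}\Big[2\langle g^k,y^k-u\rangle-\frac12\|y^k-u\|^2\Big]\le\Gamma\tag{11}$$
for every interval $J$ and every $u\in\mathcal Y$. Together with (2) and (5), this gives $R_u\le\Gamma$. ∎

## Appendix D: Proof of Theorem IV.1

**Part (a).** For an interval $J$ of $n$ days, let $G_J=\sum_{k\in J}g^k$. We claim that
$$\|G_J\|\le\|G_J\|_1\le4TB\sqrt{\Lambda n}\le\tfrac12\sqrt{\Gamma n}.\tag{12}$$
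The last inequality holds because $64T^2\le3T^7$. If $n\le4\Lambda$, the middle one follows from $\|g^k\|_1\le2TB$. Otherwise let $\lambda=2\sqrt{\Lambda/n}<1$. Apply Lemma A.2 with $r^k=\lambda\,\mathrm{sign}(G_J)$ on $J$ and $r^k=0$ earlier, using the nearest drift test. It gives $\eta\lambda\|G_J\|_1\le\Lambda+n\lambda^2/4=2\Lambda$, which proves (12).

Now let $J=\{k_0,\dots,k_1\}$, and let $P_J$ be the path length of the comparator inside $J$. Put $\psi^k=y^k-u^{k_0}$ and $e^k=u^k-u^{k_0}$. Then $\|y^k-u^k\|^2\ge\frac12\|\psi^k\|^2-\|e^k\|^2$. By (2), (5) and (11), the regret on $J$ is at most
$$\Gamma-2\sum_{k\in J}\langle g^k,e^k\rangle+\sum_{k\in J}\|e^k\|^2.$$
Summation by parts gives
$$\sum_{k\in J}\langle g^k,e^k\rangle=\sum_{l=k_0+1}^{k_1}\big\langle G_{\{l,\dots,k_1\}},u^l-u^{l-1}\big\rangle.$$
By (12), the regret on $J$ is therefore at most $\Gamma+P_J\sqrt{\Gamma|J|}+|J|P_J^2$. This is at most $3\Gamma$ when $|J|P_J^2\le\Gamma$.

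Partition the days from left to right into maximal intervals with $|J|P_J^2\le\Gamma$. Suppose there are $L+1$ of them. Extend each of the first $L$ by one day, and denote the resulting lengths and path lengths by $n_l$ and $P_l$. Then $n_lP_l^2>\Gamma$, $\sum_ln_l\le2K$ and $\sum_lP_l\le P$. Hölder's inequality gives
$$L\,\Gamma^{1/3}\le\sum_ln_l^{1/3}P_l^{2/3}\le(2K)^{1/3}P^{2/3}.$$
The total regret is at most $3\Gamma(L+1)$. Since $3\cdot2^{1/3}<4$, part (a) follows.

**Part (b).** Clearly $d\le N$. Write each $\mathcal F_i$ as a translate of some $F(a_i,b_i)$ with $\|a_i+b_i\|_\infty=\rho_i$. Associate to it the vector consisting of $\rho_i$ and the values (4) for all nonempty proper subsets $A$. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $2^T$ of them (compare [22]). The corresponding rescaled sets have the same total size. Their sum has the same greedy points as $\sum_iF(a_i,b_i)$, and so equals it by (G1). Thus $d\le2^T$.

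Moving a fixed vector from $\mathcal Y$ into the base load changes no price, score or regret. We may therefore assume that $\mathcal Y=\sum_{l\le d}F(a_l,b_l)$, with $\sum_l\|a_l+b_l\|_\infty\le B$. Round all entries down to multiples of $B/(dM^2)$. This defines a fleet test $j$ with $\hat{\mathcal Y}\subseteq\mathcal Y$. By (G3),
$$\|X_{\hat{\mathcal Y}}(h)-X_{\mathcal Y}(h)\|\le\epsilon:=2T^{3/2}B/M^2\qquad\text{for all }h.$$
By Lemma A.1(c), every point of $\mathcal Y$ is within $\epsilon$ of $\hat{\mathcal Y}$.

Let $\tilde y^k=\Pi_{\hat{\mathcal Y}}(-D^k)$. The cost $c^k$ is $2\sqrt TB$-Lipschitz on $\mathcal Y$ by (1). Strong convexity and the optimality of $y^{k*}$ give
$$\|\tilde y^k-y^{k*}\|^2\le c^k(\tilde y^k)-c^k(y^{k*})\le2\sqrt TB\epsilon=(2TB/M)^2.$$
Moreover, $X_{\hat{\mathcal Y}}(h^k)-p^k$ is within $\epsilon$ of $-D^k$, so $\|\hat u^{k+1}-\tilde y^k\|\le\epsilon$.

Set $y^{0*}=0\in\mathcal Y$, $\psi^k=y^k-y^{(k-1)*}$ and $r^k=\psi^k/(2B)\in[-1,1]^T$. The preceding estimates show that
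$$\|r^k-X_{Z_j^k}(h^k)\|\le\frac{2\epsilon+2TB/M}{2B}\le\frac{2T}M\le\frac1K.$$
The initial weight of the test satisfies
$$1+\ln(1/\pi_j^1)\le1+\ln3+d\ln2+2dT\ln(dM^2+1)\le5dT\ln(2dM).$$
Multiply the conclusion of Lemma A.2 by $16TB^2$ and use $\langle g^k,\psi^k\rangle^2\le4TB^2\|\psi^k\|^2$. With (2) and (5), we obtain
$$\sum_k\big[c^k(y^k)-c^k(y^{(k-1)*})\big]\le\sum_k\big[2\langle g^k,\psi^k\rangle-\|\psi^k\|^2\big]\le80\,dT^2B^2\ln(2dM).$$
Finally, $c^1(0)\le TB^2$ and the Lipschitz bound give
$$\sum_k\big[c^k(y^{(k-1)*})-c^k(y^{k*})\big]\le TB^2+2\sqrt TBP^*.$$
Adding the last two inequalities proves (b). ∎

## Appendix E: Proofs of Corollary IV.2 and Theorem IV.3

**Corollary IV.2.** An inelastic customer behaves exactly like a customer who follows Algorithm 1 with a singleton set. This modified fleet has aggregate set $\mathcal Y'$ and satisfies (1). Theorem III.1 bounds the regret relative to $\mathcal Y'$ by $\Gamma$, which gives the first claim. For a constant base load, each day's cost is at least $\min_{\mathcal Y'}c^1$, which gives the second. ∎

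**Theorem IV.3.** For real $l\in[0,|W|]$, let $H(W,l)=\{x:0\le x\le\mathbf 1_W,\ x(\mathcal T)=l\}$. A customer with a window has $\mathcal F_i=x_i^{\rm low}+\rho_iH(W,l)$ for some $l$. The greedy point of $H(W,l)$ puts total charge $\min\{l,|A\cap W|\}$ on each initial segment $A$. This is affine in $l$ between consecutive integers. By (G1), with $\theta=l-\lfloor l\rfloor$,
$$H(W,l)=(1-\theta)H(W,\lfloor l\rfloor)+\theta H(W,\lceil l\rceil).$$
The sets $H(W,0)$ and $H(W,|W|)$ are singletons, so (3) follows. Summing (3) over $i$ shows that $d\le m$.

Fix $u\in\mathcal Y$, and let
$$\omega^*=\Big(\big(\textstyle\sum_i\alpha_{ij}\big)_{j\le m},\ u-\sum_io_i\Big)\in\mathcal C.$$
By construction,
$$\langle\phi^k,\omega^k\rangle=0,\qquad s_k:=\langle\phi^k,\omega^*\rangle=\frac{\langle p^k,y^k-u\rangle}{TB^2}.$$
Since $\|p^k\|^2\le TB^2$, identity (2) bounds the regret on day $k$ by $TB^2(2s_k-s_k^2)$. Projection does not increase the distance to $\omega^*$, so
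$$\|\omega^{k+1}-\omega^*\|_{Q_k}^2\le\|\omega^k-\omega^*\|_{Q_{k-1}}^2+s_k^2-2s_k+(\phi^k)^\top Q_k^{-1}\phi^k.$$
The last term equals $1-\det Q_{k-1}/\det Q_k$, which is at most $\ln(\det Q_k/\det Q_{k-1})$. Summing gives
$$\sum_k(2s_k-s_k^2)\le\|\omega^*\|_{Q_0}^2+\ln\frac{\det Q_K}{\det Q_0}.$$
The first term is at most $2$, since $\|\omega^*\|^2\le(T+1)B^2$. Also $TB^2\|\phi^k\|^2\le mT+1$. The arithmetic–geometric mean inequality, applied to the eigenvalues, then bounds the second term by $(m+T)\ln(1+TK)$. ∎

## Appendix F: Proofs of Propositions V.1 and V.2

**Proposition V.1.** Give $n$ customers the set $\{(z,-z,0,0)/n:|z|\le1\}$, and give one customer the set $\{(0,0,z',-z')/n:|z'|\le1\}$. Take $D^k=(-\zeta_k,\zeta_k,-\zeta_k',\zeta_k')$ with $|\zeta_k|,|\zeta_k'|\le1$. Then (1) holds with $B=4$.

The first $n$ customers move together. The cost is $2(z_k-\zeta_k)^2+2(z_k'/n-\zeta_k')^2$. With $\lambda_k=n\eta_k$, the iteration reads
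$$z_{k+1}=\Pi_{[-1,1]}\big(z_k-\lambda_k(z_k-\zeta_k)\big),\qquad z'_{k+1}=\Pi_{[-1,1]}\big(z'_k-\lambda_k(z_k'/n-\zeta_k')\big).$$
The last step size is irrelevant, so set $\lambda_K=0$. Let $S=\sum_k\min\{\lambda_k,1\}$.

Suppose that $S\ge n/2$. Choose $\zeta_k'=0$, so that $z'_k$ stays at zero. Choose $\zeta_k=-1$ if $z_k\ge0$ and $\zeta_k=1$ otherwise. Then
$$|z_k|+|z_{k+1}|\ge|z_{k+1}-z_k|\ge\min\{\lambda_k,1\}.$$
The regret against the zero profile is at least $4\sum_k|z_k|\ge2S\ge n$.

Suppose instead that $S<n/2$. Choose $\zeta_k=0$, so that $z_k$ stays at zero. Choose $\zeta_k'=1/n$ on days with $\lambda_k\le1$. On the remaining days, of which there are fewer than $n/2$, choose $\zeta_k'=z_k'/n$, so that $z'$ does not move. Then $0\le z_k'\le S/n<1/2$ throughout. Against $(z,z')=(0,1)$, days of the first kind contribute at least $1/(2n^2)$ each, and the others at least $-2/n^2$ each. Hence
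$$R_u\ge\frac K{2n^2}-\frac n2\cdot\frac5{2n^2}\ge\frac n2-\frac5{4n}\ge\frac n4.\qquad∎$$

**Proposition V.2.** Take $D^k=(-\zeta_k,\zeta_k)$ with $\zeta_k\in\{-B/2,B/2\}$. Then (1) holds and the cost is $2(z-\zeta_k)^2$. It suffices to bound the expected regret under random base loads.

(a) Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the $\zeta_k$ be independent and positive with probability $\theta$. The number $j$ of positive values before day $k$ is uniform on $\{0,\dots,k-1\}$. Given the past, $\zeta_k$ is positive with probability $(j+1)/(k+1)$. Averaging the conditional variance shows that the expected cost on day $k$ is at least $B^2(k+2)/(3(k+1))$. The best fixed profile has expected total cost $B^2(K-1)/3$. The difference is at least $(B^2/3)\sum_{k=1}^{K+1}1/k\ge(B^2/3)\ln K$.

(b) Let $n=\min\{K,1+\lfloor P/(\sqrt2B)\rfloor\}$. Use independent fair signs for $n$ days and then keep $\zeta_k$ fixed. The daily optima have cost zero and path length at most $\sqrt2B(n-1)\le P$. The scheduler's expected cost is at least $nB^2/2\ge BP/3$.

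(c) Let $n=\lceil(KB/P)^{2/3}\rceil\le K$ and $\epsilon=1/(2\sqrt n)$. Split the days into blocks of length $n$, with a possibly shorter last block. For each block draw an independent fair sign $s$, and draw its $\zeta_k$ independently with mean $s\epsilon B/2$. The comparator plays this mean. Its path length is at most $(K/n)\sqrt2\epsilon B\le P$.

The two possible laws of a block have Kullback–Leibler divergence at most $n\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3/4$. By Pinsker's inequality, their total variation distance is less than $2/3$. Hence on every day of the block,
$$\mathbb E\big[\mathbb E(s\mid\text{past})^2\big]\le\mathbb E\big|\mathbb E(s\mid\text{past})\big|\le\tfrac23.$$
The expected regret on that day is
$$2\,\mathbb E(z_k-s\epsilon B/2)^2\ge\tfrac23(\epsilon B/2)^2=\frac{B^2}{24n}.$$
Summing over the $K$ days and using $n\le2(KB/P)^{2/3}$ proves the claim. ∎
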